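\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}

\title{On the integrated mean squared error of density estimation for linear processes with missing observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Let $\{X_t\}$ be a linear process with finitely many, and at least two, nonzero coefficients. Suppose that each $X_t$ is recorded independently with probability $p$. We determine how the minimax integrated mean squared error for the density of $X_t$ depends on $p$. For almost all coefficients and sufficiently smooth innovations there are two critical values of $p$, explicit in the zeros of the moving average polynomial. Above the larger one the rate is $1/n$. Below the smaller one it is the nonparametric rate for independent data, and the linear wavelet estimator is rate optimal even when the coefficients are known. Between them the exponent varies continuously with $p$. For moving averages of order one we obtain the exact order for every $p$. Periodic gaps as long as the order of the process force the slow rate, however rare they are.

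\medskip
\noindent{\bf Keywords}: linear process, density estimation, missing observations, minimax rate, phase transition, wavelet method
\end{abstract}

\section{Introduction}
We study the estimation of the density $f$ of the linear process
\begin{equation}\label{lp}
X_t=\sum_{i=0}^q a_i\varepsilon_{t-i},\qquad a_0=1,\quad a_q\neq0,
\end{equation}
where the $\varepsilon_i$ are i.i.d. with an unknown law and $M\ge2$ of the real coefficients are nonzero. Only the values $X_t$, $t\in T$, are recorded, together with their times. The set $T$ contains each of $1,\dots,n$ with probability $p\in(0,1)$, independently of the other times and of the process. Accuracy is measured by the integrated mean squared error (IMSE).

For complete samples, two kinds of estimators are available. The first kind ignores the order of the observations. It includes the kernel estimators studied by Hall and Hart (1990) and Wu and Mielniczuk (2002), and the wavelet estimator of Beknazaryan, Sang and Adamic (2022). The latter authors obtained the IMSE rate $n^{-2M\beta/(2M\beta+1)}$ when the characteristic function of the innovations, multiplied by $|u|^\beta$, is bounded and integrable. This rate is optimal among all densities of smoothness $M\beta$.

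The second kind recovers the innovations and uses the fact that $f$ is a convolution, an idea going back to Frees (1994). It gives the parametric rate: see Saavedra and Cao (2000) for moving averages, Schick and Wefelmeyer (2007) for invertible linear processes, and Truquet (2016) for other time series models. So within the model \eqref{lp}, with a complete sample and an invertible filter, the number of nonzero coefficients does not govern the best rate.

Missing values cost the wavelet estimator only a constant factor, but they obstruct the recovery of the innovations. We therefore ask whether losing a fixed fraction of the sample makes the wavelet estimator optimal within the model, and if so, how large that fraction must be. Related results suggest that the rate should not change. Parametric estimators for time series with missing values remain asymptotically normal (Dunsmuir and Robinson (1981)), and for independent vectors with entries missing at random the exponent of density estimation is that of complete data (Ch\'erief-Abdellatif and N\"af (2026)). We know of no earlier minimax result for the present problem.

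We show that the exponent does change. To see why, let $X_t=\varepsilon_t+\theta\varepsilon_{t-1}$ with $0<|\theta|<1$. A residual is informative at frequency $u$ when it is within $1/u$ of the innovation. This takes a run of $\log u/\log(1/|\theta|)$ recorded values, which has probability $u^{-\kappa}$ with $\kappa=\log p/\log|\theta|$. The effective sample size at frequency $u$ is thus $nu^{-\kappa}$. A similar competition between two geometric rates produces the critical probability in Kalman filtering with intermittent observations (Sinopoli et al.\ (2004)). Our main task is to prove that no other use of the data does better.

Section \ref{s2} defines the estimators and states the results. Section \ref{s3} gives examples, and Section \ref{s4} contains the proofs.

Throughout, $\iota$ is the imaginary unit, $\phi$ and $\phi_\varepsilon$ are the characteristic functions of $X_1$ and $\varepsilon_1$, and $\br u=1+|u|$. We write $|\cdot|_r$ for norms of sequences and $\|\cdot\|_r$ for norms of random variables. The unit sequence at $j$ is $\one_j$, and $x(z)=\sum_jx_jz^j$ for a finitely supported sequence $x$. The positive constants $c,C$ may change between occurrences and depend neither on $n$ nor on the innovation law within the class considered. All bounds are for large $n$.

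\section{Main results}\label{s2}
Fix $\beta>3/2$ and $L>\sup_u\br u^\beta e^{-u^2/2}$. Let $\mathcal F$ be the class of innovation laws with
\begin{equation}\label{class}
|\phi_\varepsilon(u)|\le L\br u^{-\beta},\qquad |\phi_\varepsilon(u)-\phi_\varepsilon(v)|\le L|u-v|,\qquad u,v\in\R.
\end{equation}
For suitable $L$ it contains the standard Gaussian and Cauchy laws and the law $\chi^2_k$ with $k\ge2\beta$. The minimax risk is
\[
R_n=\inf_{\hat f}\sup_{\mathcal F}\E\int_\R(\hat f-f)^2,
\]
where the estimator may depend on $a,p,\beta$ and $L$. Put $A(z)=\sum_ia_iz^i$ and $S=\{i:a_i\ne0\}$.

\begin{assumption}\label{A1}
The zeros of $A$ are simple and none lies on the unit circle.
\end{assumption}

\begin{assumption}\label{A2}
{\rm(i)} No ratio of two distinct zeros of $A$ is a root of unity.
{\rm(ii)} $A$ divides no nonzero real polynomial with fewer than $M$ terms.
{\rm(iii)} $A$ shares no zero with a nonzero polynomial that has fewer than $M$ terms, all with coefficients in $\{\pm a_i:i\in S\}$.
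\end{assumption}

For every support $S$ with greatest common divisor one, both assumptions hold for Lebesgue almost all coefficients (Lemma \ref{generic}).

For a zero $\zeta$ of $A$ let $\ell_\zeta=1/|\log|\zeta||$. Let $\ell_+$ and $\ell_-$ be the largest values of $\ell_\zeta$ outside and inside the unit circle, with $\max\emptyset=0$. We call the zeros attaining them the \emph{nearest zeros}. Define
\[
\ell=\ell_++\ell_-,\qquad \ell_*=\min_\zeta\ell_\zeta,\qquad \kappa=\ell\log(1/p),\qquad\kappa_0=2(M-1)\beta,
\]
and
\[
r_n=\begin{cases}
n^{-1},&\kappa<\kappa_0-1,\\
n^{-1}\log n,&\kappa=\kappa_0-1,\\
n^{-(2M\beta-1)/(2\beta+\kappa)},&\kappa_0-1<\kappa\le\kappa_0,\\
n^{-(2M\beta-1)/(2M\beta)},&\kappa>\kappa_0.
\end{cases}
\]

We use two estimators. Let $\varphi$ and $\psi$ be a compactly supported $C^2$ scaling function and orthonormal wavelet, where $\psi$ has $\lceil M\beta\rceil$ vanishing moments. The \emph{wavelet estimator} is that of Beknazaryan, Sang and Adamic (2022), computed from the recorded values:
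\begin{equation}\label{wav}
\hat f^{\,W}_n=\sum_k\hat\alpha_{0k}\varphi_{0k}+\sum_{j=0}^{j_n}\sum_k\hat\beta_{jk}\psi_{jk},\qquad j_n=\Big\lceil\frac{\log_2n}{2M\beta}\Big\rceil.
\end{equation}
Here $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$ and $\hat\beta_{jk}=(\E|T|)^{-1}\sum_{t\in T}\psi_{jk}(X_t)$, and $\varphi_{0k},\hat\alpha_{0k}$ are defined likewise.

The second estimator uses a run length that depends on the frequency. Write $1/A(z)=\sum_{s\in\Z}b_sz^s$ for $|z|=1$, and put $\sigma=\min\{1/(8L),(4q)^{-2M}\}$. For $v\in\R$ let $m_\pm\ge q$ be the smallest integers such that
\[
|a|_1\sum_{s>m_+}|b_s|\le\frac{\sigma}{2\br v},\qquad |a|_1\sum_{s<-m_-}|b_s|\le\frac{\sigma}{2\br v},
\]
and let $W_v=\{-m_-,\dots,m_+\}$. Since $a*b=\one_0$, the sequence $a*(b\one_{W_v})$ equals $\one_0$ except at the $2q$ indices $-m_-,\dots,-m_-+q-1$ and $m_++1,\dots,m_++q$. Its values $\gamma_{v,l}$ at these indices satisfy $|\gamma_{v,l}|\le\sigma/\br v$. The residual $Z_{t,v}=\sum_{s\in W_v}b_sX_{t-s}$ has the characteristic function
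\begin{equation}\label{Phi}
\Phi_v(w)=\phi_\varepsilon(w)\prod_{l=1}^{2q}\phi_\varepsilon(\gamma_{v,l}w).
\end{equation}
Call $t$ \emph{usable} for $v$ if $t-W_v\subset T$ and the $q$ times just before this interval lie in $\{1,\dots,n\}\setminus T$. Let $\hat\Phi_v(w)$ be the average of $e^{\iota wZ_{t,v}}$ over the usable $t$, or $1$ if there are none.

For $|w|\le\sigma$, project $\hat\Phi_0(w)$ onto the disc $|z-1|\le2L|w|$ and let $\hat\Psi(w)$ be the principal logarithm of the result. With $Qg(w)=\sum_lg(\gamma_{0,l}w)$, set
\[
\hat\chi=\sum_{k\ge0}(-Q)^k\hat\Psi,\qquad
\hat\phi_\varepsilon(v)=\hat\Phi_v(v)\exp\Big\{-\sum_l\hat\chi(\gamma_{v,l}v)\Big\}.
\]
The \emph{product estimator} is
\begin{equation}\label{prod}
\hat f^{\,P}_n(x)=\frac1{2\pi}\,\mathrm{Re}\int_{-U_n}^{U_n}e^{-\iota ux}\prod_{i\in S}\hat\phi_\varepsilon(a_iu)\,du,\qquad U_n=n^{1/\max\{2\beta+\kappa,\,2M\beta-1\}}.
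\end{equation}
For independent data, Chesneau, Comte and Navarro (2013) estimate convolutions through powers of the empirical characteristic function, and Belomestny (2003) recovers a characteristic function from a product of its dilates. We borrow both ideas.

\begin{theorem}\label{main}
Under Assumption \ref{A1}, $R_n=O(r_n)$. This bound is attained by \eqref{prod} if $\kappa\le\kappa_0$ and by \eqref{wav} if $\kappa\ge\kappa_0$.

If also Assumption \ref{A2} holds and $\beta>\ell/\ell_*+1/2$, then for every $p\in(0,1)$,
\[
\lim_{n\to\infty}\frac{-\log R_n}{\log n}=\min\Big\{1,\ \frac{2M\beta-1}{\min\{2\beta+\kappa,\,2M\beta\}}\Big\}.
\]
In that case $R_n\asymp r_n$ whenever $\kappa<\kappa_0-1$ or $\kappa>\kappa_0$. The same holds for $\kappa_0-1<\kappa\le\kappa_0$ if the nearest zeros are real, and for $\kappa=\kappa_0-1$ if $q=1$.
\end{theorem}

When $q=1$, Assumption \ref{A2} is automatic and $\ell=\ell_*$. This gives a complete answer.

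\begin{corollary}\label{cor}
Let $X_t=\varepsilon_t+\theta\varepsilon_{t-1}$ with $\theta\ne0,\pm1$, and put $\theta_0=\min\{|\theta|,1/|\theta|\}$. For every $\beta>3/2$,
\[
R_n\asymp\begin{cases}
n^{-1},&p>\theta_0^{2\beta-1},\\
n^{-1}\log n,&p=\theta_0^{2\beta-1},\\
n^{-(4\beta-1)/(2\beta+\log p/\log\theta_0)},&\theta_0^{2\beta}<p<\theta_0^{2\beta-1},\\
n^{-(4\beta-1)/(4\beta)},&p\le\theta_0^{2\beta}.
\end{cases}
\]
\end{corollary}

For invertible processes with enough moments, the coefficients need not be known.

\begin{theorem}\label{unknown}
There is an estimator, depending only on $S,p,\beta$ and $L$, with the following property. If the zeros of $A$ are simple and lie in $|z|>1$, then for each $L'$ its IMSE is $O(r_n)$ uniformly over the laws in $\mathcal F$ with $\E|\varepsilon_1|^{4M}\le L'$. For large $L'$, the lower bounds of Theorem \ref{main} hold on this subclass under the same conditions.
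\end{theorem}

Random deletion leaves arbitrarily long runs of recorded values. Periodic deletion does not, and then there is no transition.

\begin{theorem}\label{periodic}
Let $T=T_0\cap[1,n]$, where $T_0\subset\Z$ is a nonempty periodic set that omits some $q$ consecutive integers. Under Assumption \ref{A2}{\rm(ii)} alone, $R_n\asymp n^{-(2M\beta-1)/(2M\beta)}$, and \eqref{wav} attains this rate.
\end{theorem}

\begin{remark}
Taking $T_0=(q+1)\Z$ shows that $n^{-(2M\beta-1)/(2M\beta)}$ is the minimax rate for independent observations from $f$. It differs from the rate of Beknazaryan, Sang and Adamic (2022) because \eqref{class} does not require $|u|^\beta\phi_\varepsilon(u)$ to be integrable. The $L^2$ smoothness of $f$ is then $M\beta-1/2$.
\end{remark}

\begin{remark}
For $M\ge3$ some cases remain open. Our bounds differ by a factor $\log n$ at $\kappa=\kappa_0-1$, and by a factor $n^{o(1)}$ in the intermediate range if a nearest zero is not real. We also do not know whether $r_n$ is optimal in general when $\kappa\ge\kappa_0-1$ and $3/2<\beta\le\ell/\ell_*+1/2$.
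\end{remark}

\section{Examples}\label{s3}
{\it Case 1.} Let $X_t=\varepsilon_t+0.9\,\varepsilon_{t-1}$ and $\beta=2$, the decay of the Laplace law. The minimax rate is $1/n$ for $p>0.729$, about $n^{-0.948}$ for $p=0.7$, and $n^{-7/8}$ for $p\le0.6561$. Losing a quarter of the sample at random therefore leaves the parametric rate intact. Losing every thousandth value lowers it to $n^{-7/8}$, by Theorem \ref{periodic}.

{\it Case 2.} Let $A(z)=1-2r\cos(\omega)z+r^2z^2$ with $0<r<1$. Here $\ell=\ell_*$, so for almost all $(r,\omega)$ Theorem \ref{main} applies with $M=3$ and every $\beta>3/2$. The critical probabilities are $r^{4\beta-1}$ and $r^{4\beta}$.

{\it Case 3.} Assumption \ref{A2}(ii) cannot be dropped from Theorem \ref{periodic}. Let $A(z)=1-z+z^2-z^3$, which divides $1-z^4$. Then $X_t+X_{t-1}=\varepsilon_t-\varepsilon_{t-4}$ has the characteristic function $g=|\phi_\varepsilon|^2$, and $\phi=g^2$. If $T_0$ contains two consecutive times, we observe at least $cn$ independent sums of this kind. Their empirical characteristic function satisfies $\E|\hat g^2-g^2|^2\le C(g^2/n+n^{-2})$. Fourier inversion of $\hat g^2$ over $[-n,n]$ then has IMSE $O(1/n)$.

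\section{Proofs}\label{s4}
Subsection \ref{up} bounds the risks of the two estimators. For the lower bounds we perturb Gaussian innovations at high frequencies. The effect on the data is controlled by the distance from sparse sequences to a subspace determined by $T$. Subsection \ref{dist} estimates this distance, and Subsection \ref{low} derives the lower bounds.

Under Assumption \ref{A1}, partial fractions give
\begin{equation}\label{b}
b_s=-\sum_{|\zeta|>1}\frac{\zeta^{-s-1}}{A'(\zeta)}\quad(s\ge0),\qquad
b_s=\sum_{|\zeta|<1}\frac{\zeta^{-s-1}}{A'(\zeta)}\quad(s<0),
\end{equation}
where the sums run over the zeros of $A$.

\subsection{Risks of the two estimators}\label{up}
\begin{lemma}\label{lw}
For random or periodic $T$, the IMSE of \eqref{wav} is at most $Cn^{-(2M\beta-1)/(2M\beta)}$.
\end{lemma}
\begin{proof}
The empirical coefficients are unbiased sums of $q$-dependent terms. Also $\sum_k\varphi_{0k}^2\le C$ and $\sum_k\psi_{jk}^2\le C2^j$. Hence the integrated variance is at most $C2^{j_n}/n$.

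Let $\beta_{jk}=\int f\psi_{jk}$ and $F(u)=\hat\psi(u)\phi(2^ju)$, where $\hat\psi$ is the Fourier transform of $\psi$. The conditions on $\psi$ give $\br u|\hat\psi(u)|\le C\min\{1,|u|^{M\beta}\}$, and \eqref{class} gives $|\phi(u)|\le C\br u^{-M\beta}$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\sum_k\beta_{jk}^2=\frac{2^j}{2\pi}\int_0^{2\pi}\Big|\sum_{l\in\Z}F(u+2\pi l)\Big|^2du\le C2^j\int_\R\br u^2|F(u)|^2du\le C2^{-j(2M\beta-1)}.
\]
Summing over $j>j_n$ bounds the squared bias and proves the lemma.
\end{proof}

The next lemma allows an error in the coefficients, as needed for Theorem \ref{unknown}.

\begin{lemma}\label{lp2}
Suppose that Assumption \ref{A1} holds and $\kappa\le\kappa_0$. Let $\tilde a$ be a nonrandom sequence with support $S$, $\tilde a_0=1$ and $\Delta:=|\tilde a-a|_1\le1/\log n$. The estimator \eqref{prod}, computed with $\tilde a$ in place of $a$, has IMSE at most $C(r_n+\Delta^2+n\Delta^{2M})$.
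\end{lemma}
\begin{proof}
In this proof $b,W_v,\gamma_{v,l}$ and $U_n$ are computed from $\tilde a$, and $\Phi_v$ denotes the right side of \eqref{Phi}. Simple zeros move by $O(\Delta)$, so $\ell$ changes by $O(1/\log n)$ and $U_n$ by a bounded factor. By \eqref{b}, $|b|_1\le C$ and $|W_v|\le\ell\log\br v+C$ for $|v|\le CU_n$. Only such $v$ are needed.

Let $\nu$ be the number of usable times. Apart from $O(\log n)$ boundary times, each $t\in[1,n]$ is usable with probability $(1-p)^qp^{|W_v|}\ge c\br v^{-\kappa}$. These events are independent within each residue class modulo $|W_v|+q$, and $n\br v^{-\kappa}\ge cn^{2\beta/(2\beta+\kappa)}$. Chernoff's inequality, applied in each class, gives $\nu\ge cn\br v^{-\kappa}$ outside an event of probability $O(n^{-M})$.

The residuals at distinct usable times involve disjoint sets of innovations, so they are i.i.d. given $T$. By \eqref{class}, their characteristic function is within $C\Delta|w|$ of $\Phi_v(w)$, and
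\[
\E|e^{\iota wZ_{t,v}}-1|^{2M}\le4^M|1-\E e^{\iota wZ_{t,v}}|\le C\min\{|w|,1\}.
\]
Condition on $T$. Use the Marcinkiewicz--Zygmund inequality when $\nu\ge cn\br v^{-\kappa}$ and the triangle inequality otherwise. With $\alpha=1/(2M)$ this gives
\begin{equation}\label{ePhi}
\|\hat\Phi_v(w)-\Phi_v(w)\|_{2M}\le Cn^{-1/2}\br v^{\kappa/2}\min\{|w|,1\}^\alpha+C\Delta|w|.
\end{equation}

Now let $|w|\le\sigma$. The principal logarithm $\chi=\log\phi_\varepsilon$ satisfies $|\chi(w)|\le2L|w|$. The choice of $\sigma$ gives
\[
\sum_l|\gamma_{0,l}|\le\sum_l|\gamma_{0,l}|^\alpha\le\tfrac12.
\]
Hence $Q$ halves any bound of the form $C|w|$ or $C|w|^\alpha$. Moreover $|\Phi_0(w)-1|\le2L|w|\le1/4$, and the principal logarithm of $\Phi_0$ is $\Psi=\chi+Q\chi$. Thus $\chi=\sum_k(-Q)^k\Psi$. Since $|\hat\Psi(w)|\le4L|w|$, the series for $\hat\chi$ converges and $|\hat\chi|\le1$. The projection defining $\hat\Psi$ does not increase the distance to $\Phi_0(w)$, so \eqref{ePhi} yields
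\[
\|\hat\chi(w)-\chi(w)\|_{2M}\le C\sum_{k\ge0}2^{-k}|w|^\alpha(n^{-1/2}+\Delta).
\]
As $|\gamma_{v,l}v|\le\sigma$, this bound, \eqref{Phi}, \eqref{ePhi} and \eqref{class} show that for $i\in S$ and $|u|\le U_n$,
\[
\|\hat\phi_\varepsilon(\tilde a_iu)-\phi_\varepsilon(a_iu)\|_{2M}\le Ce_n(u),\qquad e_n(u)=n^{-1/2}\br u^{\kappa/2}+\Delta\br u.
\]
Expanding the product and using H\"older's inequality, we get
\[
\Big\|\prod_{i\in S}\hat\phi_\varepsilon(\tilde a_iu)-\phi(u)\Big\|_2\le C\big\{e_n(u)\br u^{-(M-1)\beta}+e_n(u)^M\big\}.
\]
For $|u|\le U_n$ we have $n^{-1/2}\br u^{\kappa/2}\le C\br u^{-\beta}$. By Plancherel's identity, the IMSE is at most a constant times
\[
\frac1n\int_0^{U_n}\br u^{\kappa-\kappa_0}du+U_n^{1-2M\beta}+\Delta^2\int_0^\infty\br u^{2-\kappa_0}du+\Delta^{2M}U_n^{2M+1}.
\]
The first two terms are $O(r_n)$. The last two are $O(\Delta^2+n\Delta^{2M})$, because $\kappa_0>3$ and $2M\beta-1>2M+1$.
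\end{proof}

\subsection{Distance to the observed subspace}\label{dist}
We first check that the assumptions are generic.

\begin{lemma}\label{generic}
Assumptions \ref{A1} and \ref{A2} hold if $\gcd S=1$ and the numbers $a_i$, $i\in S\setminus\{0\}$, are algebraically independent over $\mathbb Q$.
\end{lemma}
\begin{proof}
As a polynomial in $a_q$, $A$ has degree one and coprime coefficients. By Gauss's lemma it is irreducible over $\overline{\mathbb Q}(a_i:i\in S)$. So its zeros are simple, and it divides every polynomial over this field with which it shares a zero. A zero on the unit circle would give $z^qA(1/z)=a_qA(z)$, and hence $a_q^2=1$. If a ratio $\omega$ of two zeros is a root of unity, then $A(\omega z)=A(z)$, so $\omega=1$.

Suppose that $A$ divides a polynomial with fewer than $M$ terms, and normalize one of its coefficients to be $1$. The zeros of $A$, and hence the $a_i$, are then algebraic over a field generated by at most $M-2$ numbers. This contradicts algebraic independence and proves (ii). Part (iii) follows from (ii) and irreducibility.
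\end{proof}

For the lower bounds we reverse time and write the observations as $Y_s=\sum_ia_ie_{s+i}$, $s\in T$, where $e_j=\varepsilon_{n+1-j}$. Their linear combinations are the sums $\sum_jx_je_j$ with $x$ in
\[
\mathcal C_T=\{a*y:\operatorname{supp}y\subset T\}.
\]
Let $d_T(x)$ be the Euclidean distance from $x$ to $\mathcal C_T$. In the rest of this subsection, $T$ is random and Assumptions \ref{A1} and \ref{A2} hold.

Since $x-a*y=a*(b*x-y)$ and $|A|\ge c$ on the unit circle, we have $d_T(x)^2\ge c\sum_{s\notin T}(b*x)_s^2$. Therefore, for $\lambda>0$,
\begin{equation}\label{laplace}
\E e^{-\lambda d_T(x)^2}\le\prod_{s\in\Z}\big\{p+(1-p)e^{-c\lambda(b*x)_s^2}\big\}.
\end{equation}
We must count the large entries of $b*x$. Let $j_-$ and $j_+$ be the extreme points of the finite support of $x\neq0$. Put $g_\zeta(x)=|x(\zeta)\zeta^{-j_+}|$ if $|\zeta|>1$, and $g_\zeta(x)=|x(\zeta)\zeta^{-j_-}|$ if $|\zeta|<1$.

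\begin{lemma}\label{count}
Let $H>0$, $0<\epsilon<1$, and let $\zeta$ be a zero of $A$. There are at least $(1-\epsilon)\ell_\zeta\log g_\zeta(x)-C$ indices $s$ with $|(b*x)_s|\ge H$, where $C$ does not depend on $x$. They can be taken with $s\ge j_+$ if $|\zeta|>1$, and with $s<j_-$ if $|\zeta|<1$.
\end{lemma}
\begin{proof}
Let $|\zeta|>1$; the other case is symmetric. By \eqref{b}, for $s\ge0$,
\[
(b*x)_{j_++s}=F_\xi(s):=\sum_{k=1}^d\xi_k\lambda_k^s.
\]
Here the $\lambda_k$ are the reciprocals of the outer zeros, $\lambda_1=1/\zeta$, and $|\xi_1|\ge cg_\zeta(x)$. By Assumption \ref{A2}(i) and the Vandermonde determinant, $F_\xi$ cannot vanish on an arithmetic progression of length $d$ unless $\xi=0$.

By the theorem of Szemer\'edi (1975), there is $m_0$ such that every $I\subset\{0,\dots,m_0-1\}$ with $|I|>\epsilon m_0$ contains such a progression. For each of these finitely many sets, $\max_{s\in I}|F_\xi(s)|$ is a norm of $\xi\in\mathbb C^d$. Hence, for every $\xi$, we have $|F_\xi(s)|\ge c|\xi|_\infty$ for at least $(1-\epsilon)m_0$ values of $s$ in $[0,m_0)$.

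Apply this to the vectors $(\xi_k\lambda_k^{im_0})_k$ for all $i\ge0$ with $c|\xi_1||\zeta|^{-im_0}\ge H$. There are at least $m_0^{-1}\ell_\zeta\log(c|\xi_1|/H)$ such $i$, which proves the lemma.
\end{proof}

Let $V=\{|a_i|:i\in S\}$ and $\kappa_*=\ell_*\log(1/p)$. Given $N$, call a finite set $J\subset\Z$ \emph{crowded} if some $M$ of its points form a set of diameter at most $N$. Otherwise call it \emph{spread}.

\begin{lemma}\label{distance}
There are $N$ and $\eta\in(0,1)$ such that the following bounds hold for all $\lambda>0$, $0<\kappa'<\kappa$ and $0<\kappa_*'<\kappa_*$.

{\rm(a)} If $U\ge1$, $x\ne0$ has spread support, and its nonzero entries lie in $\bigcup_{v\in V}\pm v[U,(1+\eta)U]$, then $\E e^{-\lambda d_T(x)^2}\le CU^{-\kappa'}$.

{\rm(b)} If the support of $y$ has fewer than $M$ points and diameter at most $N$, then $\E e^{-\lambda d_T(y)^2}\le C(1+|y|_\infty)^{-\kappa_*'}$.

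{\rm(c)} If the nearest zeros are real, then $\E e^{-\lambda d_T(u\one_j)^2}\le Cu^{-\kappa}$ for $u\ge1$.

\noindent The constants do not depend on $x,y,U,u$ or $j$.
\end{lemma}
\begin{proof}
(a) For an outer zero $\zeta$, consider all sums $\sum_{l=1}^w\pm v_l\zeta^{-k_l}$ with $1\le w<M$, $v_l\in V$ and integers $0=k_1<\dots<k_w$. They form a compact set, because letting some exponents tend to infinity leaves a shorter sum of the same form. By Assumption \ref{A2}(iii) none vanishes, so their moduli are at least some $c_0>0$. The same holds for inner zeros, with $\zeta^{k_l}$ in place of $\zeta^{-k_l}$.

Fewer than $M$ points of the support of $x$ are within distance $N$ of $j_+$, and likewise for $j_-$. With $\varrho=\max_\zeta\min\{|\zeta|,1/|\zeta|\}<1$, it follows that for every zero,
\[
g_\zeta(x)\ge U\Big(c_0-M\eta|a|_\infty-2|a|_\infty\sum_{k>N}\varrho^k\Big)\ge\frac{c_0U}2
\]
if $\eta$ is small and $N$ is large. Apply Lemma \ref{count} to a nearest zero on each side of the circle that has zeros. It gives at least $(1-\epsilon)\ell\log U-C$ factors in \eqref{laplace} that are at most $p+e^{-c\lambda H^2}$. Take $\epsilon$ small and $H$ large.

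(b) Up to translation there are finitely many supports. On each, $\max_\zeta|y(\zeta)|$ is a norm of $y$, by Assumption \ref{A2}(ii) and the simplicity of the zeros. Thus $g_\zeta(y)\ge c|y|_\infty$ for some $\zeta$ whenever $y\ne0$. Conclude as in (a), using $\ell_\zeta\ge\ell_*$.

(c) By Assumption \ref{A2}(i), a side with zeros has exactly one nearest zero. On such a side \eqref{b} gives $|b_{\pm s}|\ge ce^{-s/\ell_\pm}$ for $s\ge s_0$. The factors of \eqref{laplace} at the indices $j\pm s$, $s_0\le s\le\ell_\pm\log u$, have product at most
\[
Cp^{\ell_\pm\log u}\prod_{k\ge0}\big\{1+p^{-1}\exp(-c\lambda e^{2k/\ell_\pm})\big\}\le Cp^{\ell_\pm\log u}.
\]
Multiplying over the two sides gives $Cu^{-\kappa}$.
\end{proof}

\subsection{Lower bounds}\label{low}
\begin{lemma}\label{lower}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and $\kappa_*>2(M-1)$. Let $0<\kappa'<\kappa$; if the nearest zeros are real, $\kappa'=\kappa$ is also allowed. Then
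\[
R_n\ge cU^{1-2M\beta},\qquad U=n^{1/\min\{2\beta+\kappa',\,2M\beta\}}.
\]
\end{lemma}
\begin{proof}
{\bf Step 1: the hypotheses.} Take $N,\eta$ from Lemma \ref{distance}, and decrease $\eta$ until the intervals $v[1,1+\eta]$, $v\in V$, are disjoint. Let $u_1,\dots,u_K$ be the multiples of a large constant $\Lambda$ in $[U,(1+\eta)U]$, so that $K\asymp U$. Let $\delta=\tau U^{-\beta}$, where $\tau\in(0,1)$ is a small constant. The constants $C$ below do not depend on $\tau$. For $\omega\in\{0,1\}^K$ put
\[
h_\omega(x)=\delta\sum_{k=1}^K\omega_k\sum_{v\in V}\sin(vu_kx).
\]
Then $|h_\omega|\le\vartheta:=2MK\delta\le CU^{1-\beta}$. As $h_\omega$ is odd, $1+h_\omega$ is a probability density with respect to $N(0,1)$. The characteristic function of this law is
\begin{equation}\label{cf}
\phi_\varepsilon(u)=e^{-u^2/2}+\frac{\iota\delta}2\sum_{k,v}\omega_k\big\{e^{-(u-vu_k)^2/2}-e^{-(u+vu_k)^2/2}\big\}.
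\end{equation}
Since $\br u\le\br{vu_k}\br{u\pm vu_k}$, the second term has modulus at most $C\tau\br u^{-\beta}$. Also $\E|\varepsilon_1|=\sqrt{2/\pi}<L$. So these laws belong to $\mathcal F$ for small $\tau$.

Let $|u-u_k|\le1$ and $i\in S$. In $\phi_\varepsilon(a_iu)$, the term of \eqref{cf} centred at $a_iu_k$ has modulus at least $3c_1\delta\omega_k$, where $c_1=e^{-|a|_\infty^2/2}/6$. For large $\Lambda$, the other terms total at most $c_1\delta$. Hence on $[u_k-1,u_k+1]$,
\[
|\phi|\ge(2c_1\delta)^M\ \text{ if }\omega_k=1,\qquad|\phi|\le(c_1\delta)^M\ \text{ if }\omega_k=0.
\]
Given an estimator, guess $\omega_k=1$ if the $L^2$ norm of its Fourier transform on this interval exceeds $2\sqrt2(c_1\delta)^M$. By Plancherel's identity, each wrong guess contributes at least $(c_1\delta)^{2M}/\pi$ to the loss. Averaging over $\omega$, as in Assouad's lemma (Tsybakov (2009)), gives $R_n\ge cK\delta^{2M}$, provided that the laws of the data under $\omega$ and $\omega'$ are within $1/2$ in total variation whenever $\omega,\omega'$ differ in a single coordinate $k$. It remains to verify this proviso.

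{\bf Step 2: independent blocks.} Merge those integer intervals $[s,s+q]$, $s\in T$, that intersect. This produces disjoint intervals, called \emph{blocks}. Given $T$, observations from different blocks are independent. Let $B_s$ be the block starting at $s$, or $\emptyset$ if there is none. If $s+t\in B_s$, then $[s,s+t-q]$ contains no $q$ consecutive missing times. Thus
\begin{equation}\label{tail}
\P(s+t\in B_s)\le Ce^{-ct}.
\end{equation}
In particular, the event $\Omega$ that all blocks have at most $m=\lceil\log^2n\rceil$ points has probability tending to one.

Fix $T$, write $Y=(Y_s)_{s\in T}$, and let $\E_0$ denote expectation for standard normal $e_j$. Relative to the Gaussian law, the observations of a block $B$ have the likelihood ratio
\[
\E_0\Big[\prod_{j\in B}(1+h_\omega(e_j))\,\Big|\,Y\Big].
\]
On $\Omega$ it is at least $(1-\vartheta)^m\ge1/2$. Let $\mathsf H_T^2=\int(\sqrt{dP_\omega}-\sqrt{dP_{\omega'}})^2$, where $P_\omega$ is the law of $Y$ given $T$. This quantity is subadditive over independent blocks. Expanding the products, we obtain on $\Omega$
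\begin{equation}\label{hell}
\mathsf H_T^2\le\sum_B\E_0\Big(\sum_{\emptyset\ne J\subset B}D_J\Big)^2,\qquad
D_J=\E_0\Big[\prod_{j\in J}h_\omega(e_j)-\prod_{j\in J}h_{\omega'}(e_j)\,\Big|\,Y\Big].
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\mathcal C_T$. Gaussian conditioning gives
\begin{equation}\label{gauss}
\E_0[\exp(\iota x\cdot e)\mid Y]=\exp\{\iota(\Pi x)\cdot e-d_T(x)^2/2\}.
\end{equation}
Telescope the difference in $D_J$ and expand each sine into exponentials. Then \eqref{gauss} shows that
\[
|D_J|\le G_J:=\delta^{|J|}\sum_{j_0\in J}\ \sum_{x\in\mathcal X(J,j_0)}e^{-d_T(x)^2/2}.
\]
Here $\mathcal X(J,j_0)$ consists of the sequences with support $J$ and entries $x_j=\pm v_ju_{k_j}$, $v_j\in V$, subject to $k_{j_0}=k$. It has at most $2M(2MK)^{|J|-1}$ elements. The only randomness in $G_J$ is that of $T$.

{\bf Step 3: sets with one point.} For $u=vu_k$ let $\xi_j=\E_0[\sin(ue_j)\mid Y]$. By \eqref{gauss},
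\[
\E_0\xi_i\xi_j=e^{-u^2}\sinh(u^2\Pi_{ij}).
\]
For $i=j$ this is at most $e^{-d_T(u\one_j)^2}$. For $i\ne j$ it is at most $e^{-u^2/2}$, because $\Pi_{ij}^2\le\Pi_{ii}-\Pi_{ii}^2\le1/4$. Part (a) or (c) of Lemma \ref{distance} now gives
\begin{equation}\label{single}
\E\Big[\one_\Omega\sum_B\E_0\Big(\sum_{j\in B}D_{\{j\}}\Big)^2\Big]\le Cn\delta^2(U^{-\kappa'}+me^{-cU^2})\le Cn\delta^2U^{-\kappa'}.
\end{equation}

{\bf Step 4: larger sets.} Let $|J|=w\ge2$, and fix $\kappa''\in(0,\kappa)$ with $\kappa-\kappa''<\beta-1$. If $J$ is spread, Lemma \ref{distance}(a) and Minkowski's inequality give
\begin{equation}\label{spread}
\|G_J\|_2\le Cw\,\delta\,\vartheta^{w-1}U^{-\kappa''/2}.
\end{equation}

If $J$ is crowded, choose for each $j_0$ a set $J'\subset J\setminus\{j_0\}$ with $M-1$ points and diameter at most $N$. Fix the entries of $x$ outside $J'$ and the factors $\pm v_j$ on $J'$. This splits $\mathcal X(J,j_0)$ into at most $C(2MK)^{w-M}$ families. The differences within a family lie in the nonrandom lattice $\mathcal L=\prod_{j\in J'}v_j\Lambda\Z$ of dimension $M-1$. If $x^*$ minimizes $d_T$ over the family, then $d_T(x-x^*)\le2d_T(x)$. The sum over the family therefore satisfies
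\[
\sum_xe^{-d_T(x)^2/2}\le\sum_{y\in\mathcal L}e^{-d_T(y)^2/8}.
\]
Since $\kappa_*>2(M-1)$, we can choose $r>2$ and $\kappa_*'<\kappa_*$ with $\kappa_*'/r>M-1$. By Lemma \ref{distance}(b), the $L^r$ norm of the right side is at most $C\sum_{y\in\mathcal L}(1+|y|_\infty)^{-\kappa_*'/r}\le C$. Hence
\begin{equation}\label{crowded}
\|G_J\|_r\le Cw\,\delta^M\vartheta^{w-M}.
\end{equation}

{\bf Step 5: summation.} On $\Omega$ we have $B_s\subset[s,s+m)$, and this interval has at most $m^w$ subsets of size $w$. For crowded sets of size exactly $M$ we use a finer count. At most $t^{M-1}$ of them have largest point $s+t$. For each of these, \eqref{tail}, \eqref{crowded} and H\"older's inequality give $\|G_J\one_{\{J\subset B_s\}}\|_2\le C\delta^Me^{-ct}$. Together with \eqref{spread} and \eqref{crowded}, this yields
\begin{align*}
\Big\|\one_\Omega\sum_{J\subset B_s,\,|J|\ge2}G_J\Big\|_2
&\le C\delta U^{-\kappa''/2}\sum_{w\ge2}wm^w\vartheta^{w-1}+C\delta^M\sum_{w>M}wm^w\vartheta^{w-M}+C\delta^M\sum_{t\ge1}t^{M-1}e^{-ct}\\
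&\le C(\delta U^{-\kappa/2}+\delta^M).
\end{align*}
The last step uses $\vartheta\le CU^{1-\beta}$ and $m=O(\log^2U)$. Square this bound, sum over $1\le s\le n$, and use \eqref{hell} and \eqref{single}. We obtain
\[
\E[\one_\Omega\mathsf H_T^2]\le Cn(\delta^2U^{-\kappa'}+\delta^{2M})\le C\tau^2.
\]
The total variation distance between the two laws of $(T,Y)$ is at most $\P(\Omega^c)+\E[\one_\Omega\mathsf H_T]$. This is below $1/2$ for small $\tau$, as required.
\end{proof}

\begin{lemma}\label{critical}
If Assumption \ref{A1} holds, $q=1$ and $\kappa=2\beta-1$, then $R_n\ge cn^{-1}\log n$.
\end{lemma}
\begin{proof}
We use the preceding proof with logarithmically many frequency bands. Put $U=n^{1/(4\beta-1)}$ and $U_0=U^{1-1/(4\beta)}$. Choose $R$ so large that the intervals $vR^j[1,1+\eta]$, $v\in V=\{1,|a_1|\}$, $j\in\Z$, are disjoint. Let the $u_k$ be the multiples of $\Lambda$ in those bands $R^j[1,1+\eta]$ that lie in $[U_0,U]$. Define
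\[
h_\omega(x)=\sum_k\big\{\omega_k\delta_k\sin(u_kx)+\tau u_k^{-\beta}\sin(|a_1|u_kx)\big\},\qquad\delta_k=\tau n^{-1/2}u_k^{\kappa/2}\le\tau u_k^{-\beta}.
\]
All amplitudes are at most $U^{1/4-\beta}$, so we may take $\vartheta=CU^{5/4-\beta}$. The laws belong to $\mathcal F$ as in Step 1. Amplitudes within a band are comparable, and other bands contribute $O(e^{-cU_0^2})$ to $\phi_\varepsilon$ there. So, as in Step 1, a wrong guess of $\omega_k$ costs at least $c\delta_k^2u_k^{-2\beta}\ge c/(nu_k)$. These costs add up to at least $cn^{-1}\log n$.

It remains to bound the effect of changing $\omega_k$. By Step 3 and Lemma \ref{distance}(c), the sets with one point contribute at most $Cn\delta_k^2u_k^{-\kappa}=C\tau^2$ to $\E[\one_\Omega\mathsf H_T^2]$. We have $\kappa_*=\kappa>2$, and $J'$ is now a single point. Hence the proof of \eqref{crowded} applies to every $J$ of size $w\ge2$. With $\delta^w$ replaced by $\delta_kU^{(1/4-\beta)(w-1)}$ in $G_J$, it gives
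\[
\|G_J\|_2\le Cw\,\delta_kU^{1/4-\beta}\vartheta^{w-2}.
\]
These sets contribute at most $Cnm^4\delta_k^2U^{1/2-2\beta}\le Cm^4U^{-1/2}$, which tends to zero. The total variation distance is again below $1/2$ for small $\tau$.
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{main}]
The upper bounds are Lemma \ref{lw} and Lemma \ref{lp2} with $\Delta=0$.

The innovation laws $N(0,1)$ and $N(n^{-1/2},1)$ belong to $\mathcal F$. The corresponding laws of the data have Kullback--Leibler divergence at most $(n+q)/(2n)$. Since $A(1)\ne0$, the two marginal densities are at squared $L^2$ distance at least $c/n$. Le Cam's two-point bound gives $R_n\ge c/n$ for all $p$.

If $\kappa>\kappa_0-1$ and $\beta>\ell/\ell_*+1/2$, then
\[
\kappa_*=\kappa\,\ell_*/\ell>2(M-1)(\beta-\tfrac12)\,\ell_*/\ell>2(M-1),
\]
so Lemma \ref{lower} applies. Take $\kappa'=\kappa_0$ if $\kappa>\kappa_0$, take $\kappa'=\kappa$ if the nearest zeros are real, and otherwise let $\kappa'\uparrow\kappa$. Lemma \ref{critical} covers the critical point for $q=1$.
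\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}]
Let $\Gamma=(\Gamma_0,\dots,\Gamma_q)$ be the autocovariances of $X_t$. Then $\Gamma=\Gamma_0\rho(a)$, where $\rho_h(a)=\sum_ia_ia_{i+h}/|a|_2^2$. We have $\Gamma_0\ge c$, because the densities in $\mathcal F$ are uniformly bounded.

Using the times up to $n/2$, estimate $\E X_t$ and $\E X_tX_{t+h}$ by sample averages in which missing values are set to zero, dividing by $p$ or $p^2$ as appropriate. The summands are $2q$-dependent. By the Marcinkiewicz--Zygmund inequality, the resulting estimator satisfies $\E|\hat\Gamma-\Gamma|_1^{2M}\le Cn^{-M}$.

Let $\mathcal A$ be the compact set of sequences $a'$ supported in $S$ with $a'_0=1$ and $a'(z)\ne0$ for $|z|<1$. Let $\tilde a$ be a measurable minimizer of $|\hat\Gamma-\hat\Gamma_0\rho(a')|_1$ over $\mathcal A$. Then $|\rho(\tilde a)-\rho(a)|_1\le C|\hat\Gamma-\Gamma|_1$. If $a'\in\mathcal A$ and $\rho(a')$ is near $\rho(a)$, the spectral density of $a'$ is bounded away from zero, and Kolmogorov's formula reads
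\[
a'(z)=\exp\Big\{\sum_{k\ge1}\frac{z^k}{2\pi}\int_{-\pi}^\pi e^{-\iota k\lambda}\log\Big(1+2\sum_{h=1}^q\rho_h(a')\cos h\lambda\Big)d\lambda\Big\}.
\]
So $a'$ is a smooth function of $\rho(a')$ there. As $\mathcal A$ is bounded, $|a'-a|_1\le C|\rho(a')-\rho(a)|_1$ on all of $\mathcal A$. Hence $\Delta=|\tilde a-a|_1$ satisfies $\E\Delta^{2M}\le Cn^{-M}$.

The data after time $n/2+q$ are independent of $\tilde a$. If $\tilde a$ vanishes somewhere on $S$ or violates Assumption \ref{A1}, return zero. Otherwise compute $\tilde\kappa$ from $\tilde a$, and apply to these data \eqref{prod} if $\tilde\kappa<\kappa_0$ and \eqref{wav} if not. Finally, project onto the ball of radius $L$ in $L^2(\R)$, which contains $f$.

On $\{\Delta\le1/\log n\}$ we have $|\tilde\kappa-\kappa|\le C/\log n$. So the appropriate estimator is selected, unless $\kappa=\kappa_0$, when either will do. By Lemmas \ref{lw} and \ref{lp2}, the IMSE is at most
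\[
C(r_n+\E\Delta^2+n\E\Delta^{2M})+4L^2\,\P(\Delta>1/\log n)=O(r_n).
\]
All laws used in the lower bounds have moments of order $4M$ bounded in terms of $M$ alone. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{periodic}]
Lemma \ref{lw} gives the upper bound. For the lower bound, take the hypotheses of Step 1 of Lemma \ref{lower} with $U=n^{1/(2M\beta)}$, requiring of $\eta$ only that the intervals $v[1,1+\eta]$ be disjoint. The blocks are now nonrandom and of bounded length, so \eqref{hell} and $|D_J|\le G_J$ hold.

The space $\mathcal C_T$ is an orthogonal sum over the blocks, which have finitely many configurations up to translation. By Assumption \ref{A2}(ii), it contains no nonzero sequence with fewer than $M$ nonzero entries. Therefore $d_T(y)\ge c|y|_\infty$ for every $y$ that is supported on fewer than $M$ points of one block.

For $|J|<M$ this gives $G_J\le CK^Me^{-cU^2}$. For $|J|\ge M$, the argument for \eqref{crowded} applies with any $M-1$ points of $J\setminus\{j_0\}$ and gives $G_J\le C\delta^M$. Thus $\mathsf H_T^2\le Cn\delta^{2M}=C\tau^{2M}$, and Step 1 yields $R_n\ge cU^{1-2M\beta}$.
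\end{proof}

\end{document}
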